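\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Free Riding Among Online Apps That Share an Offline Venue: A Logarithmic Law for Per-Player Tariffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Several mobile apps can tag the same venue as a POI (place-of-interest) and subsidize its infrastructure. Their players then share one congestion level, so each app gains from the others' subsidies. We determine the cost of this free riding when the number $m$ of apps is large. The apps offer tariffs simultaneously. The venue privately knows its investment cost, which has a continuous density satisfying a boundedness condition, and it chooses which apps to host and how much to invest. The apps have a common smooth log-concave demand curve that vanishes to order $d\ge1$ at the highest tolerable congestion ($d=1$ for uniform transportation costs and no initial visitors). Although the infrastructure has constant returns to scale and any app can be excluded, we prove that per-player tariffs leave $O((\ln m)^{-d})$ players per app in every Nash equilibrium. For apps with equal unit advertising revenues, we find the exact law: the revenue per app is $(1+o(1))(K/\ln m)^d$, and a venue with cost $k$ hosts $m^{\alpha(k)+o(1)}$ apps, with explicit $K$ and $\alpha$. If such apps may also charge nonnegative lump-sum fees, each can still secure the order $(\ln m)^{-d}$. This order is tight in the worst case over the distribution of the venue's private size, provided that its cost can be arbitrarily low.
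\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Motivations}
Location-based apps send their users to restaurants and stores by tagging these venues as POIs. The users' experience depends on infrastructure, such as Wi-Fi, that the venue pays for. Yu, Iosifidis, Shou, and Huang \cite{yu} solved the resulting pricing problem for one app that knows the venue's parameters. The app should pass its advertising revenue to the venue as a per-player subsidy, and recover the surplus through a lump-sum fee.

Yu \emph{et al.} left the case of several apps open. They observed that infrastructure financed by one app also serves the players of the others, and they expected the presence of several apps to benefit the users. They also suggested studying an app that does not know the venue's parameters. We treat the two questions together. If the venue's parameters are known, their tariff remains an equilibrium for any number of identical apps (Proposition \ref{prop:known}), but this equilibrium needs a fee that matches the venue's surplus exactly.

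Two familiar arguments predict opposite outcomes. Low congestion is common to all hosted apps, like a public good, which suggests that investment per app disappears polynomially fast as apps are added. However, doubling the number of players requires doubling the infrastructure, and the venue can refuse any app that does not cover its own cost. This suggests that sharing does no harm. We show that neither prediction holds for per-player tariffs. The market per app does vanish, but at a logarithmic rate that we can compute.

\subsection{Our Contributions}
We study a three-stage game with $m$ apps and one venue, using the congestion technology of \cite{yu}. The venue has no initial infrastructure, and its unit investment cost $k$ is private, with a density $f$ satisfying Assumption \ref{as:cost}. The apps have separate users and a common demand curve. By Assumption \ref{as:demand}, this curve is smooth and log-concave, and vanishes to order $d\ge1$ at the highest tolerable congestion. Our contributions are as follows.

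\begin{itemize}
\item \emph{Decline in Every Equilibrium}: Under per-player tariffs and arbitrary bounded unit advertising revenues, every Nash equilibrium has $O((\ln m)^{-d})$ players per app (Theorem \ref{thm:upper}). This includes mixed and asymmetric equilibria. Hence the expectation in \cite{yu} fails in this model for large $m$.

\item \emph{Exact Logarithmic Law}: If all apps have the unit advertising revenue $\phi$, the revenue per app in every such equilibrium is $(1+o(1))(K/\ln m)^d$ (Theorem \ref{thm:law}). For $d=1$,
\[
K=\E\left[\frac{((\phi-k)^+)^2}{k}\right].
\]
We also determine the number of players and the exponent of the number of hosted apps.

\item \emph{Worst Case for Two-Part Tariffs}: If these equal apps may charge nonnegative lump-sum fees, each can guarantee a revenue of order $(\ln m)^{-d}$. If $k$ can be arbitrarily small, there are distributions of the venue's private size under which every equilibrium obeys the same exact law (Theorem \ref{thm:twopart}).

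\item \emph{Causes of the Decline}: The loss disappears if the venue separates the apps' traffic, and becomes polynomial if it cannot exclude apps. A mass of visitors who all have the highest tolerance keeps the revenue bounded away from zero (Section \ref{sec:guide}).
\end{itemize}

The main difficulty is that the equilibria cannot be written down. For large $m$, identical apps never all offer the same subsidy, and the venue's choice can jump when one offer changes. We instead follow the logarithm of the venue's profit as $k$ increases. It must fall by about $\ln m$ in total, and it can fall quickly only where the service is poor. We show that the apps' incentives to lower their subsidies determine how this fall is spread over the costs.

\section{Literature Review}

\subsection{Cooperation of Apps and Venues}
The closest work is \cite{yu}, which applied the two-part tariff \cite{oi} to one app and one venue. For one seller facing private information, Bergemann \emph{et al.} \cite{bcwz} bounded the loss from using two-part tariffs. The loss that we study has a different origin, since it is caused by the other apps.

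\subsection{Common Agency and Free Riding}
Our game is a common agency game. Bernheim and Whinston \cite{bw85,bw86} showed that informed principals can reach the joint optimum by making the agent the residual claimant, and Proposition \ref{prop:known} is an instance of their argument. Martimort and Stole \cite{ms} studied a privately informed agent who may accept only some of the contracts. Zuo \cite{zuo} derived an equilibrium in linear contracts, for homogeneous costs, whose distortion coefficient grows linearly with the number of principals. In our model, rejecting an app also removes its benefit and its congestion, which changes the rate.

Mailath and Postlewaite \cite{mp} showed that private values can prevent the provision of a public good in a large population, and Norman \cite{norman} showed how exclusion helps. Harmonic factors appear in cost sharing for excludable public goods \cite{moulin}. These results concern designed mechanisms and a shared fixed cost. Our venue has no fixed cost, and the apps' values are known. The indifference condition that we use is familiar from models of price dispersion \cite{varian,bj}. We are not aware of an earlier logarithmic law for the equilibria of a game like ours.

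\subsection{Investment Under Congestion}
The theory of clubs \cite{buchanan,scotchmer} explains how congestible and excludable facilities can be financed by their users. Johari \emph{et al.} \cite{jwv}, Harks and Schedel \cite{hs}, and Schmand \emph{et al.} \cite{sss} studied competing providers who invest in capacity. Ma \cite{ma} studied content providers who subsidize their users on a shared congested network. Here, the sponsors of the traffic make offers to the provider, which then selects both the sponsors and the capacity.

\section{Model}

\subsection{Apps' Tariffs}
App $a\in\{1,\dots,m\}$ earns a publicly known advertising revenue $\phi_a\in(0,\phi]$ per player. It offers a tariff $(l_a,s_a)$. If the venue accepts, it pays the fee $l_a\ge0$ and receives the subsidy $s_a\in[0,\phi]$ for each player of app $a$. We call $s_a$ the app's \emph{bid}. A \emph{per-player tariff} has $l_a=0$. The apps are \emph{equal} if $\phi_a=\phi$ for all $a$.

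An offline profit $b$ per player is covered by adding $b$ to $\phi_a$ and reading $b-s_a$ as the per-player charge. Thus the model includes the positive per-player charges used in practice \cite{yu}.

\subsection{Venue's POI and Investment Choices}
The venue chooses the set $S$ of apps that it hosts and an investment $I\ge0$, at cost $kI$. It privately knows $k$ and its size $N>0$. These are independent, and $\E N<\infty$.

\begin{assumption}\label{as:cost}
The cost $k$ has a density $f$ that is continuous and positive on an interval $(k_L,k_H)$ and zero elsewhere, where $0\le k_L<\phi$. The ratio $f(k)/k^d$ is bounded on $(0,\phi]$, with $d$ as in Assumption \ref{as:demand}.
\end{assumption}

For $k_L>0$, the last condition only asks that $f$ be bounded. We write $F$ for the distribution function and $\bar k=\min\{k_H,\phi\}$.

\subsection{Users' Types, Decisions, and Payoffs}
Each app has its own continuum of users, who can play at the venue only if it hosts their app. As in \cite{yu}, the congestion is the total number of players divided by $I$, with the congestion factor absorbed into $k$. A user's \emph{tolerance} is its utility from playing minus its transportation cost. Its payoff is its tolerance minus the congestion if it plays, and zero otherwise. We normalize the highest tolerance to $1$. For $z\in[0,1]$, each app has $ND(z)$ users with tolerance at least $1-z$.

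\begin{assumption}\label{as:demand}
We have $D(z)=z^dg(z)$, where $d\ge1$ and $g$ is positive and twice continuously differentiable on $[0,1]$, with $g(0)=1$. Moreover, $D$ is log-concave and $D'>0$ on $(0,1]$.
\end{assumption}

The condition $g(0)=1$ only fixes the unit of $N$. The demand in \cite{yu}, when no user visits an untagged venue, has $D(z)=z$. The network effect in \cite{yu}, applied within each app, then only rescales $N$. Users spread uniformly over a plane, with a cost proportional to distance, give $D(z)=z^2$. We discuss initial visitors in Section \ref{sec:initial}.

\subsection{Three-Stage Game}
In Stage I, the apps announce their tariffs simultaneously. In Stage II, the venue chooses $(S,I)$. In Stage III, the users decide whether to play. An \emph{equilibrium} is a possibly mixed Nash equilibrium of Stage I, given optimal behavior afterwards.

We divide all expected payoffs and numbers of players by $\E N$, and ``per app'' means averaged over all $m$ apps. The symbols $\gamma$ and $C$ denote positive constants that may change from line to line. They depend on $D$, $f$, $\phi$, and any explicitly fixed interval of costs, but never on $m$ or the equilibrium.

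\section{Three-Stage Game Analysis}
We solve the stages in reverse order. All proofs are in the supplemental material.

\subsection{Stage III: Users' Decisions}
We call one minus the congestion the \emph{quality}, and denote it by $z$.

\begin{proposition}\label{prop:users}
If $S\ne\emptyset$ and $I>0$, the quality is the unique $z\in(0,1)$ with $I(1-z)=|S|ND(z)$, and each hosted app has $ND(z)$ players.
\end{proposition}

The venue can therefore choose $z$ directly. Its investment cost per player is $c=k/(1-z)$.

\subsection{Stage II: Venue's POI and Investment Choices}
\begin{problem}
The venue chooses $S$ and $c\ge k$ to maximize
\begin{equation}\label{eq:venue}
\sum_{a\in S}\Big(ND(1-k/c)\,(s_a-c)-l_a\Big).
\end{equation}
\end{problem}

A hosted app earns $l_a+(\phi_a-s_a)ND(z)$, and the other apps earn zero. Under per-player tariffs, the size is irrelevant, so we set $N=1$. The venue then hosts the apps with $s_a>c$, and its profit is
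\begin{equation}\label{eq:U}
U(k)=\max_{c\ge k}D(1-k/c)H(c),
\end{equation}
where $H(c)=\int(s-c)^+\,d\nu(s)$ and $\nu$ is the counting measure of the bids.

We will need (\ref{eq:U}) for an arbitrary finite measure $\nu$ on $[0,\phi]$. A cost $k>0$ is \emph{active} if $H(k)>0$. In that case, we call a maximizer $c$ a \emph{cutoff} of $k$, and $c-k$ its \emph{markup}. Define
\begin{gather*}
\lambda(z)=\frac{D'(z)}{D(z)},\qquad \chi(z)=\frac{1}{(1-z)\lambda(z)},\\
\Gamma(c,\sigma)=c\left(1-\chi^{-1}(\sigma/c-1)\right),\quad 0<c\le\sigma.
\end{gather*}

\begin{proposition}\label{prop:venue}
Let $c$ and $c'$ be cutoffs of active costs $k$ and $k'$. Let $z=1-k/c$, and let $\sigma$ be the mean of the bids above $c$.
\begin{itemize}
\item[(a)] We have $\nu(\{c\})=0$ and $\sigma-c=c\chi(z)$. Equivalently, $k=\Gamma(c,\sigma)$.
\item[(b)] If $\hat c$ attains at least $e^{-t}U(k)$ in (\ref{eq:U}), then $(k'-k)(\hat c-c')\le Ct$.
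\item[(c)] If $k'>k$, then $c'-c\ge\gamma(k'-k)$.
\item[(d)] The function $U$ is convex, and for almost every active $k$,
\begin{equation}\label{eq:h}
-(\ln U)'(k)=h(k)\triangleq\frac{z\lambda(z)}{c-k}.
\end{equation}
\end{itemize}
\end{proposition}

The factor $z\lambda(z)$ lies between two positive constants and tends to $d$ as $z\to0$. Hence $\ln U$ falls quickly exactly where the markup is small.

\subsection{Stage I: Apps' Per-Player Tariffs}

\subsubsection{Problem Formulation}
Let $Q_a(s)$ be the expected number of players of app $a$ when it bids $s$ and the others follow their strategies.

\begin{problem}
In the per-player game, all fees are zero, and app $a$ chooses $s\in[0,\phi]$ to maximize $(\phi_a-s)Q_a(s)$.
\end{problem}

\begin{proposition}\label{prop:exist}
Each app's expected number of players is continuous in the bid profile. Hence the per-player game has an equilibrium, and every bid in the support of an equilibrium strategy is a best response.
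\end{proposition}

The next lemma shows that one high bid limits the fall of $\ln U$, and thereby secures some quality.

\begin{lemma}\label{lem:secure}
Fix $k_L<k_1<k_2<\bar k$. There are $s^*<\phi$ and $\gamma>0$ with the following property. Suppose that one app offers $(0,s^*)$, and fix $N$ and any two-part tariffs of the others. If the venue's optimal profit at cost $k_1$ is at most $\Lambda N$, where $\Lambda\ge2$, then this app has at least $\gamma N(\ln\Lambda)^{-d}$ players in expectation over $k$.
\end{lemma}

\subsubsection{Decline in Every Equilibrium}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:cost} and \ref{as:demand}, for all $m\ge2$ and all $\phi_1,\dots,\phi_m\in(0,\phi]$, every equilibrium of the per-player game has at most $C(\ln m)^{-d}$ expected players per app.
\end{theorem}

The users of a hosted app have total surplus $\int_0^zD(x)\,dx\le D(z)$. Thus the users' surplus per app also tends to zero. In contrast, a single app with $\phi_a>k_L$ leaves its users a positive surplus. If the $m$ apps divide a fixed population, so that $N$ is proportional to $1/m$, even the total number of players tends to zero.

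\subsubsection{Exact Logarithmic Law}
For $k\in(k_L,\bar k)$, define
\begin{gather*}
w(k)=\frac{d}{k}\Big((\phi-k)^2f(k)\Big)^{1/d},\\
K=\int_{k_L}^{\bar k}w(x)\,dx,\qquad \alpha(k)=\frac1K\int_k^{\bar k}w(x)\,dx.
\end{gather*}

\begin{theorem}\label{thm:law}
Let Assumptions \ref{as:cost} and \ref{as:demand} hold, and let the apps be equal. Along any sequence of equilibria of the per-player game with $m\to\infty$:
\begin{itemize}
\item[(a)] the expected revenue per app is
\[
(1+o(1))\left(\frac{K}{\ln m}\right)^d;
\]
\item[(b)] for each fixed cost $k\in(k_L,\bar k)$, the ratio $\ln|S|/\ln m$ tends to $\alpha(k)$ in probability;
\item[(c)] the expected number of players per app is $(1+o(1))(K/\ln m)^d/(\phi-k_L)$, and the venue's expected profit per app is $o((\ln m)^{-d})$.
\end{itemize}
\end{theorem}

We explain the intuition. When the quality is low, the cutoff is close to $k$, so a bid $s$ brings about $\int_0^s z(k)^df(k)\,dk$ players. If all bids earn the same revenue $v$, this integral equals $v/(\phi-s)$, and hence $z(k)^df(k)=v/(\phi-k)^2$. By (\ref{eq:h}), $\ln U$ then falls at the rate $v^{-1/d}w(k)$. The lowest cost hosts almost all apps. The highest cost must host few, since otherwise the highest bidders could lower their bids without being dropped or affecting the quality. The total fall is therefore $\ln m$, which gives $v^{-1/d}K=\ln m$.

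The proof must exclude atoms and gaps in the bids, as well as jumps of the cutoff, even on the scale $1/\ln m$. Any of these could change the constant.

The law describes a slow limit, and it is not a numerical estimate for a few apps. For example, if $D(z)=z$, $\phi=1$, and $f(k)=2k$ on $(0,1)$, then $K=2/3$, while a single app earns $4/135$.

\section{Guidelines for Collaboration}\label{sec:guide}
We now change one feature of the per-player game at a time.

\subsection{Influence of Separating the Traffic}
Suppose that the venue can give each app its own slice of the infrastructure, with its own congestion. Then (\ref{eq:venue}) has a separate $c$ for each app, and the game splits into $m$ single-app games. The outcome for each app is independent of $m$. By Proposition \ref{prop:users}, providing a given quality through slices costs no more than providing it jointly. The decline in Theorem \ref{thm:upper} is therefore entirely strategic.

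\subsection{Influence of Exclusion}
\begin{proposition}\label{prop:open}
Under Assumptions \ref{as:cost} and \ref{as:demand}, if the venue must host all apps, every equilibrium in per-player tariffs has at most $C/m$ expected players per app.
\end{proposition}

By Theorem \ref{thm:law}, equal apps are thus much better off, for large $m$, with a venue that is allowed to refuse them.

\subsection{Influence of Initial Visitors}\label{sec:initial}
In \cite{yu}, some users may visit the venue anyway, and all of them value playing equally. Without a network effect, they form an atom at the highest tolerance. Assumption \ref{as:demand} excludes such an atom, and this restriction is necessary.

\begin{proposition}\label{prop:atom}
Keep Assumption \ref{as:cost}, but let $D$ in (\ref{eq:venue}) be any continuous nondecreasing function with $D(0)>0$. Then each of $m$ equal apps can guarantee a positive revenue that does not depend on $m$.
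\end{proposition}

Yu \emph{et al.} found that initial visitors can reduce a single app's revenue. When many apps share the venue, such visitors protect them from the decline.

\section{Two-Part Tariffs Under Uncertainty}
We now allow fees, and assume that the apps are equal. As a benchmark, we first drop the private information.

\begin{proposition}\label{prop:known}
Suppose that $k$ and $N$ are known, and let $W=N\max_{c\ge k}D(1-k/c)(\phi-c)$. There is an equilibrium in which every app offers $(W,\phi)$ and earns $W$.
\end{proposition}

This is the charge-with-subsidy tariff of \cite{yu}. With private information, the worst case is again logarithmic.

\begin{theorem}\label{thm:twopart}
Let Assumptions \ref{as:cost} and \ref{as:demand} hold, and let $m\ge2$ equal apps choose tariffs with $l_a\ge0$ and $s_a\in[0,\phi]$.
\begin{itemize}
\item[(a)] For every size distribution, each app can guarantee the revenue $\gamma(\ln m)^{-d}$, whatever the others offer.
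\item[(b)] Suppose that $k_L=0$. For each $m$, there is a bounded size distribution under which equilibria exist, such that every equilibrium has revenue $(1+o(1))(K/\ln m)^d$ and $(1+o(1))(K/\ln m)^d/\phi$ players per app.
\end{itemize}
\end{theorem}

The sizes in (b) are widely dispersed. A fee that matters to a large venue then drives away the smaller ones, so the apps use only negligible fees.

\section{Conclusion}
We determined the asymptotic cost of free riding among apps that share a privately informed venue. Under Assumptions \ref{as:cost} and \ref{as:demand}, equal apps using per-player tariffs have a constant number of players each if their traffic is separated, and $O(1/m)$ if none can be excluded. If the venue may choose among them, all equilibria obey one logarithmic law. Two-part tariffs have the same worst-case order when the venue's size is also private and its cost can be arbitrarily low.

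We have not determined the behavior of two-part tariffs when the size is known and only the cost is private. In that case, we have only the lower bound of Theorem \ref{thm:twopart}(a).

\begin{thebibliography}{99}
\bibitem{yu} H. Yu, G. Iosifidis, B. Shou, and J. Huang, ``Pricing for collaboration between online apps and offline venues,'' arXiv:1903.10917, 2019.
\bibitem{oi} W. Y. Oi, ``A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly,'' \emph{Quart. J. Econ.}, vol. 85, 1971.
\bibitem{bcwz} D. Bergemann, Y. Cai, J. Wu, and K. Zabarnyi, ``The near-optimality of two-part tariffs for nonlinear pricing,'' Cowles Foundation Discussion Paper 2534, 2026.
\bibitem{bw85} B. D. Bernheim and M. D. Whinston, ``Common marketing agency as a device for facilitating collusion,'' \emph{RAND J. Econ.}, vol. 16, 1985.
\bibitem{bw86} B. D. Bernheim and M. D. Whinston, ``Menu auctions, resource allocation, and economic influence,'' \emph{Quart. J. Econ.}, vol. 101, 1986.
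\bibitem{ms} D. Martimort and L. Stole, ``Market participation in delegated and intrinsic common-agency games,'' \emph{RAND J. Econ.}, vol. 40, 2009.
\bibitem{zuo} S. Zuo, ``Distributional robustness of linear contracts,'' arXiv:2604.24732, 2026.
\bibitem{mp} G. J. Mailath and A. Postlewaite, ``Asymmetric information bargaining problems with many agents,'' \emph{Rev. Econ. Stud.}, vol. 57, 1990.
\bibitem{norman} P. Norman, ``Efficient mechanisms for public goods with use exclusions,'' \emph{Rev. Econ. Stud.}, vol. 71, 2004.
\bibitem{moulin} H. Moulin and S. Shenker, ``Strategyproof sharing of submodular costs: Budget balance versus efficiency,'' \emph{Econ. Theory}, vol. 18, 2001.
\bibitem{varian} H. R. Varian, ``A model of sales,'' \emph{Amer. Econ. Rev.}, vol. 70, 1980.
\bibitem{bj} K. Burdett and K. L. Judd, ``Equilibrium price dispersion,'' \emph{Econometrica}, vol. 51, 1983.
\bibitem{buchanan} J. M. Buchanan, ``An economic theory of clubs,'' \emph{Economica}, vol. 32, 1965.
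\bibitem{scotchmer} S. Scotchmer, ``Two-tier pricing of shared facilities in a free-entry equilibrium,'' \emph{RAND J. Econ.}, vol. 16, 1985.
\bibitem{jwv} R. Johari, G. Y. Weintraub, and B. Van Roy, ``Investment and market structure in industries with congestion,'' \emph{Oper. Res.}, vol. 58, 2010.
\bibitem{hs} T. Harks and A. Schedel, ``Capacity and price competition in markets with congestion effects,'' arXiv:1905.05683, 2019.
\bibitem{sss} D. Schmand, M. Schr\"oder, and A. Skopalik, ``Network investment games with Wardrop followers,'' arXiv:1904.10417, 2019.
\bibitem{ma} R. T. B. Ma, ``Subsidization competition: Vitalizing the neutral Internet,'' arXiv:1406.2516, 2014.
\bibitem{glick} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, 1952.
\end{thebibliography}

\newpage
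\begin{center}{\Large\bf Supplemental Material}\end{center}
\appendices

\section{Proofs of Propositions \ref{prop:users}, \ref{prop:venue}, and \ref{prop:exist}}\label{SM:basic}

\begin{proof}[Proof of Proposition \ref{prop:users}]
At quality $z>0$, each hosted app has $ND(z)$ players. A quality $z\le0$ would give no players and hence no congestion, which is inconsistent. Thus $I(1-z)=|S|ND(z)$. On $[0,1]$, the left side strictly decreases to zero and the right side increases from zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:venue}]
{\bf (Step 1)} We record some consequences of Assumption \ref{as:demand}. The function $\lambda=d/z+g'/g$ is positive and nonincreasing. The functions
\begin{equation}\label{eq:regular}
D(z)/z^d,\qquad z\lambda(z),\qquad z^2\big(\lambda(z)^2-\lambda'(z)\big)
\end{equation}
extend to positive continuous functions on $[0,1]$, with values $1$, $d$, and $d^2+d$ at zero. Moreover,
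\[
\chi'=\frac{\chi}{1-z}-\frac{\chi\lambda'}{\lambda}\ge\chi,\qquad \lim_{z\to0}\chi'(z)=\frac1d.
\]
Hence $\chi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $(1+\chi)/\chi'$ is bounded.

The quality $z=\chi^{-1}(\sigma/c-1)$ increases with $\sigma$ and decreases with $c$. Thus $\Gamma$ decreases with $\sigma$, and
\[
\partial_c\Gamma=1-z+\frac{1+\chi(z)}{\chi'(z)}.
\]
This tends to $1+d\ge2$ as $z\to0$. Therefore, for some $z_0>0$,
\begin{equation}\label{eq:Gamma}
0<\partial_c\Gamma\le C,\qquad \partial_c\Gamma\ge3/2\ \text{ if } z\le z_0.
\end{equation}

{\bf (Step 2)} We prove (a). A cutoff satisfies $k<c<\phi$. The convex function $H$ lies below the smooth function $x\mapsto U(k)/D(1-k/x)$ and touches it at $c$. Hence $H$ is differentiable at $c$, which means that $\nu(\{c\})=0$. Since $-H'(c)/H(c)=1/(\sigma-c)$, the first-order condition is $\lambda(z)k/c^2=1/(\sigma-c)$. This is $\sigma-c=c\chi(z)$.

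{\bf (Step 3)} We prove (b) and (c). Let $\psi(k,c)=\ln D(1-k/c)$. For $0<k<c\le\phi$,
\[
\partial_k\partial_c\psi=\lambda/c^2-\lambda'k/c^3\ge\lambda(1)/\phi^2.
\]
We may assume that $(k'-k)(\hat c-c')>0$. Then both $\hat c$ and $c'$ exceed both $k$ and $k'$. Adding the optimality inequalities for $k$ and $k'$ cancels $\ln H$ and gives
\[
\psi(k',\hat c)-\psi(k',c')-\psi(k,\hat c)+\psi(k,c')\le t.
\]
The left side is at least $\gamma(k'-k)(\hat c-c')$, which proves (b).

For $k'>k$, taking $t=0$ gives $c'\ge c$. The mean $\sigma'$ of the bids above $c'$ is then at least $\sigma$. Hence
\[
k'-k\le\Gamma(c',\sigma')-\Gamma(c,\sigma')\le C(c'-c).
\]

{\bf (Step 4)} We prove (d). The function $U(k)=\max_zD(z)H(k/(1-z))$ is a maximum of convex functions. Where it is differentiable, its derivative equals that of the objective in (\ref{eq:U}) at a fixed maximizer $c$. This gives $-(\ln U)'=\lambda(z)/c=h(k)$.
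\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Fix a bid profile. By Proposition \ref{prop:venue}(c), all but countably many active costs have a unique cutoff. By part (a), it differs from every bid. For such a cost, the cutoffs of nearby profiles converge to it, so the numbers of players converge. A cost above the highest bid has no players at nearby profiles. Dominated convergence gives continuity.

A game with finitely many players, compact metric strategy spaces, and continuous payoffs has a mixed equilibrium \cite{glick}. Continuity makes each set of best responses closed, so it contains the support of the strategy.
\end{proof}

\section{Proof of Lemma \ref{lem:secure}}
\begin{proof}
The function $\Gamma(\cdot,\phi)$ is continuous and increasing, with $\Gamma(x,\phi)\le x$ and $\Gamma(\phi,\phi)=\phi$. Choose $s^*<\phi$ with $\Gamma(s^*,\phi)>k_2$. Let $V(k)$ be the optimal value of (\ref{eq:venue}) divided by $N$. It is convex, since the objective is affine in $k$ for fixed $(S,z)$. Hosting only the given app shows that $V(k_2)\ge\gamma$.

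Consider an optimum at $k\in[k_1,k_2]$, and let $\sigma\le\phi$ be the mean bid in $S$. The fees do not affect the first-order condition for $c$, so
\begin{equation}\label{eq:cap}
k=\Gamma(c,\sigma)\ge\Gamma(c,\phi).
\end{equation}
Hence $c<s^*$, and the app is hosted.

Let $G=D(z)\sum_{a\in S}(s_a-c)$. Since the fees are nonnegative, $G\ge V$. Differentiating at fixed $(S,c)$ gives $-V'=hG\ge hV$ almost everywhere, with $h$ as in (\ref{eq:h}). Therefore
\[
\int_{k_1}^{k_2}\frac{dk}{c-k}\le C\ln\frac{V(k_1)}{V(k_2)}\le C\ln\Lambda.
\]
Jensen's inequality for $x\mapsto x^{-d}$ gives $\int_{k_1}^{k_2}(c-k)^d\,dk\ge\gamma(\ln\Lambda)^{-d}$. The lemma follows because $D(z)f(k)\ge\gamma(c-k)^d$ on $[k_1,k_2]$.
\end{proof}

\section{The Averaged Market}\label{SM:avg}
Fix an equilibrium of the per-player game, with $m$ sufficiently large. Put
\begin{gather*}
L=\ln m,\qquad B=e^{\sqrt L},\\
\eta=B^{-1/8},\qquad \rho=B^{-1/(16d)},\qquad \eps=\sqrt\rho.
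\end{gather*}
Then $\eta\le\rho^2$ and $\eta\le\rho^{d+1}$. Both $\eps$ and $\rho/\eps$ are eventually smaller than any fixed power of $1/L$.

Let $\nu$ be the sum of the $m$ bid distributions, and let $n(s)=\nu([s,\phi])$. A \emph{support point} is a point of the support of $\nu$. By Proposition \ref{prop:exist}, it is a best response of some app.

In Sections \ref{SM:avg}--\ref{SM:law}, the symbols $H$, $U$, and $h$ and the word ``cutoff'' refer to this $\nu$. Hats indicate a realized bid profile. Select a cutoff $c(k)$ for each active $k$, and let $\mu(k)=c(k)-k$. Define
\begin{align*}
\kappa(s)&=\sup\{k\text{ active}:c(k)<s\},\\
Q(s)&=\int_0^{\kappa(s)}D\big(1-k/c(k)\big)f(k)\,dk,
\end{align*}
where $\sup\emptyset=0$. By Proposition \ref{prop:venue}(c), $\kappa$ is nondecreasing and $C$-Lipschitz, and $\kappa(c)=k$ for every cutoff $c$ of $k$. Also, $\kappa(s)\le s$ for $s\ge0$. By Assumption \ref{as:cost},
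\begin{equation}\label{eq:integrand}
D\big(1-k/c(k)\big)f(k)\le C\mu(k)^d.
\end{equation}

Finally, let
\[
s^\circ=\sup\{s:n(s)\ge B\},\qquad k^\circ=\kappa(s^\circ).
\]
Then $s^\circ$ is a support point, $n(s^\circ)\ge B$, and $\nu((s^\circ,\phi])\le B$. An active cost above $k^\circ$ has a cutoff of at least $s^\circ$. By the continuity of $U$, if $k^\circ>0$, then
\begin{equation}\label{eq:top}
U(k^\circ)\le D(1)H(s^\circ)\le CB.
\end{equation}
Choosing $c=(k+s)/2$ in (\ref{eq:U}) gives, for $0<k<s\le\phi$,
\begin{equation}\label{eq:Ulower}
U(k)\ge\gamma\,n(s)(s-k)^{d+1}.
\end{equation}

The first lemma shows that the averaged market describes all bids up to $s^\circ$.

\begin{lemma}\label{lem:approx}
With probability at least $1-C\rho$, the following hold for the realized profile and for every profile that differs from it in one bid:
\begin{equation}\label{eq:conc}
|\hat H(c)-H(c)|\le3\eta H(c)+3\sqrt B\quad\text{for all }c\ge0,
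\end{equation}
and, for all $k\in[2\rho,s^\circ-2\rho]$,
\begin{gather}
|\hat U(k)-U(k)|\le4\eta U(k),\label{eq:Uclose}\\
c(k-\rho)-C\rho\le\hat c(k)\le c(k+\rho)+C\rho.\label{eq:cclose}
\end{gather}
Moreover, $|Q_a(s)-Q(s)|\le C\rho$ for all $a$ and all $s\in[0,s^\circ]$.
\end{lemma}

\begin{proof}
{\bf (Step 1)} For the realized profile, $\hat H(c)$ is a sum of independent variables in $[0,\phi]$. Its mean is $H(c)$, and its variance is at most $\phi H(c)$.

Suppose that $H(0)\ge\sqrt B$. Consider $c=0$ and the points at which $H$ equals $\sqrt B(1+\eta)^j$ for $j=0,1,\dots$. By Chebyshev's inequality and a geometric sum, $|\hat H-H|\le\eta H$ at all these points, except with probability at most $C/(\eta^3\sqrt B)=C\eta$. Both functions are nonincreasing and nonnegative, so $|\hat H-H|\le3\eta H+2\sqrt B$ everywhere. If $H(0)<\sqrt B$, Chebyshev's inequality at $c=0$ alone gives this bound. Replacing one bid changes $\hat H$ by at most $\phi$. This proves (\ref{eq:conc}).

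{\bf (Step 2)} For $k\le s^\circ-2\rho$, (\ref{eq:Ulower}) gives $U(k)\ge\gamma B^{7/8}$. By (\ref{eq:conc}), the realized and averaged objectives differ by at most $4\eta U(k)$ at every $c$. This proves (\ref{eq:Uclose}), and shows that $\hat c(k)$ attains at least $(1-8\eta)U(k)$ in the averaged problem. Proposition \ref{prop:venue}(b) with $k'=k\pm\rho$ gives (\ref{eq:cclose}).

{\bf (Step 3)} Replace the bid of app $a$ by $s\le s^\circ$. Costs $k\ge s^\circ$ contribute to neither $Q_a(s)$ nor $Q(s)$. The exceptional event and the costs within $2\rho$ of $0$ or $s^\circ$ contribute $O(\rho)$.

On the remaining costs, (\ref{eq:cclose}) and the monotonicity of $c(\cdot)$ give $\int|\hat c-c|\,dk\le C\rho$. The function $c\mapsto D(1-k/c)f(k)$ has a Lipschitz constant of at most $Cf(k)/k\le C$. Finally, the conditions $\hat c(k)<s$ and $c(k)<s$ can disagree only if
\[
\kappa(s-C\rho)-\rho\le k\le\kappa(s+C\rho)+\rho,
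\]
which is an interval of length $O(\rho)$.
\end{proof}

The second lemma uses the option of lowering a bid to bound the markups from below.

\begin{lemma}\label{lem:undercut}
Let $q\ge L^{-d-1}$, and let $s\le s^\circ$ be a support point with $Q(s)\ge q$.
\begin{itemize}
\item[(a)] The interval $(\kappa(s-\eps),\kappa(s))$ contains a cost $k'\in(k_L,k_H)$ with $\mu(k')\ge\gamma q^{1/d}$. Consequently, $s-\kappa(s)\ge\gamma q^{1/d}$.
\item[(b)] If $c$ is a cutoff of $k$ and $s$ is the smallest support point in $[c,\phi]$, then $c-k\ge\gamma\min\{k,q^{1/d}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s$ be a best response of app $a$. Since $Q_a(s)>0$, we have $s\le\phi_a$. Since $q\le D(1)F(s)\le Cs$, we also have $s>\eps$. The inequality
\[
(\phi_a-s)Q_a(s)\ge(\phi_a-s+\eps)Q_a(s-\eps)
\]
gives $Q_a(s)-Q_a(s-\eps)\ge\eps Q_a(s)/(\phi+1)$. By Lemma \ref{lem:approx}, $Q(s)-Q(s-\eps)\ge\gamma\eps q$.

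The interval $(\kappa(s-\eps),\kappa(s))$ has length at most $C\eps$, so (\ref{eq:integrand}) provides $k'$. Its cutoff $c'=c(k')$ lies in $[s-\eps,s)$. Hence $s-\kappa(s)\ge\mu(k')-C\eps$.

(b) If $c\ge s-\eps$, then $|c-c'|\le\eps$ and $|k-k'|\le C\eps$, so the claim follows from (a). Otherwise $c<c'<s$, and the same bids lie above $c$ and $c'$. Thus $k=\Gamma(c,\sigma)$ and $k'=\Gamma(c',\sigma)$ with the same $\sigma$. If $1-k/c>z_0$, then $c-k\ge z_0k$. If not, (\ref{eq:Gamma}) shows that $x-\Gamma(x,\sigma)$ decreases on $[c,c']$, and therefore $c-k\ge\mu(k')$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}
It suffices to consider large $m$. Let $s_1=\sup\{s:n(s)\ge\sqrt m\}$ and $q=Q(s_1)$. Then $s_1\le s^\circ$ is a support point, and at most $\sqrt m$ bids exceed it in expectation. By Lemma \ref{lem:approx}, the expected number of players per app is at most $q+C\rho+C/\sqrt m$. It remains to show that $q\le CL^{-d}$, and we may assume that $q\ge L^{-d}$.

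Let $k_1=\kappa(s_1)$. Then $k_1\ge\gamma q$, because $q\le D(1)F(k_1)$. Lemma \ref{lem:undercut}(a) and (\ref{eq:Ulower}) give $\ln U(k_1)\ge L/2-O(\ln L)$, and also $U(k^\circ)>0$. For $k\in(k_1,k^\circ)$, the cutoff lies in $[s_1,s^\circ)$. Lemma \ref{lem:undercut}(b) therefore gives $h(k)\le C(1/k+q^{-1/d})$. Using (\ref{eq:h}) and (\ref{eq:top}),
\[
\frac L2-O(\sqrt L)\le\int_{k_1}^{k^\circ}h(k)\,dk\le O(\ln L)+Cq^{-1/d}.
\]
Hence $q\le CL^{-d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:law}}\label{SM:law}
\begin{proof}
{\bf (Step 1)} We identify a common revenue. Let $v=\max_{0\le s\le s^\circ}(\phi-s)Q(s)$. Call an app \emph{ordinary} if its support meets $[0,s^\circ]$. At most $B$ apps are not ordinary. By Lemma \ref{lem:approx}, every ordinary app earns $v+O(\rho)$, and
\begin{equation}\label{eq:indiff}
v-C\rho\le(\phi-s)Q(s)\le v
\end{equation}
at every support point $s\le s^\circ$. The revenue per app is therefore $v+O(\rho)$. Lemma \ref{lem:secure} with $\Lambda=Cm$ and Theorem \ref{thm:upper} give
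\begin{equation}\label{eq:order}
\gamma L^{-d}\le v\le CL^{-d}.
\end{equation}
Thus Lemma \ref{lem:undercut} applies to all support points $s\le s^\circ$, with $q=\gamma L^{-d}$. Every cutoff $c$ of a cost $k<k^\circ$ is below $s^\circ$, and hence
\begin{equation}\label{eq:crude}
c-k\ge\gamma\min\{k,1/L\}.
\end{equation}

{\bf (Step 2)} We compute the total fall of $\ln U$. At a support point $s\le s^\circ$, we have $\gamma L^{-d}\le Q(s)\le D(1)F(\kappa(s))$. So $k^\circ$ and all bids exceed $k_L+2\rho$. Put $k_0=k_L+\rho$. By (\ref{eq:Ulower}) and $U\le Cm$, we have $\ln U(k_0)=L+O(\sqrt L)$. Lemma \ref{lem:undercut}(a), (\ref{eq:Ulower}), and (\ref{eq:top}) give $1\le U(k^\circ)\le CB$. Hence
\begin{equation}\label{eq:budget}
\int_{k_0}^{k^\circ}h(k)\,dk=L+O(\sqrt L).
\end{equation}

We claim that $k^\circ\to\bar k$. We have $k^\circ\le\phi$, and Lemma \ref{lem:undercut}(a) gives $k^\circ\le k_H+C\eps$. Suppose that $k^\circ\le k_1$ for infinitely many $m$, where $k_1\in(k_L,\bar k)$ is fixed. Choose $k_2\in(k_1,\bar k)$, and let an ordinary app deviate to the bid $s^*$ of Lemma \ref{lem:secure}. By (\ref{eq:top}) and (\ref{eq:conc}), $\hat U(k_1)\le CB$ with probability $1-o(1)$. The deviation earns at least $\gamma(\ln B)^{-d}=\gamma L^{-d/2}$, which contradicts (\ref{eq:order}).

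In Steps 3--5, costs range over fixed compact subsets of $(k_L,\bar k)$. For large $m$, they lie below $k^\circ$, and all estimates are uniform on such subsets.

{\bf (Step 3)} We show that two cutoffs $c_1<c_2$ of the same cost $k$ satisfy $c_2-c_1\le3\eps$. Suppose otherwise. Since $\kappa$ is constant on $[c_1,c_2]$ and $c_2<s^\circ$, Lemma \ref{lem:undercut}(a) excludes support points from $(c_1+\eps,c_2]$. Thus $H$ is affine on $[c_1+\eps,c_2]$.

The function $P(x)=U(k)/D(1-k/x)$ lies above $H$ and is tangent to it at $c_1$ and $c_2$. At $x=c_1+\eps$, the function $H$ equals the tangent line at $c_2$. By convexity, it is at least the tangent line at $c_1$. Subtracting both lines from $P(x)$ gives
\begin{equation}\label{eq:tangent}
\int_x^{c_2}(y-x)P''(y)\,dy\le\int_{c_1}^x(x-y)P''(y)\,dy.
\end{equation}
With $\lambda$ evaluated at $1-k/y$,
\[
P''(y)=P(y)\left((\lambda^2-\lambda')\frac{k^2}{y^4}+\frac{2\lambda k}{y^3}\right)>0.
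\]
By (\ref{eq:crude}), $\eps=o(c_1-k)$. By (\ref{eq:regular}), $P''$ therefore varies by a factor $1+o(1)$ on $[c_1,c_1+3\eps]$. The left side of (\ref{eq:tangent}) is at least $(2-o(1))\eps^2P''(c_1)$, and the right side is $(1/2+o(1))\eps^2P''(c_1)$. This is a contradiction.

A point $s$ lies between two cutoffs of $\kappa(s)$, namely the left and right limits of $c(\cdot)$ there. Hence both $[s-3\eps,s]$ and $[s,s+3\eps]$ contain a cutoff, whenever $\kappa(s)$ is in the range under consideration.

{\bf (Step 4)} Define
\[
\mu^*(k)=k\left(\frac{v}{(\phi-k)^2f(k)}\right)^{1/d}=\frac{d\,v^{1/d}}{w(k)},
\]
which is of order $1/L$. We prove that
\begin{equation}\label{eq:sharp}
\mu(k)\ge(1-o(1))\mu^*(k).
\end{equation}
The idea is that a smaller markup would have to keep falling until it became negative.

Fix $\tau\in(0,1/4)$. Suppose that, for infinitely many $m$, some cost $k_*$ has $\mu(k_*)<(1-3\tau)u$, where $u=\mu^*(k_*)$. Let $s_0=c(k_*)$ and $M(s)=s-\kappa(s)$. The function $M$ is continuous and nonnegative, and equals the markup at each cutoff. Let $s_1$ be the largest point of $[s_0,s_0+u/\tau]$ such that $M\le(1-2\tau)u$ on $[s_0,s_1]$. For $s\in[s_0,s_1]$, both $s$ and $\kappa(s)$ equal $k_*+O(1/L)$, and so lie below $k^\circ\le s^\circ$.

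For such $s$, the costs in $(k_*,\kappa(s))$ have markups of at most $(1-2\tau)u$. By (\ref{eq:regular}), the continuity of $f$, and $d\ge1$,
\[
Q(s)-Q(s_0)\le(1-2\tau+o(1))\,\frac{v\,(\kappa(s)-k_*)}{(\phi-k_*)^2}.
\]
If $s$ is a support point, (\ref{eq:indiff}) and the definition of $v$ give
\[
Q(s)-Q(s_0)\ge(1-o(1))\,\frac{v\,(s-s_0)}{(\phi-k_*)^2}-C\rho.
\]
Since $\rho/v=o(\eps)$, every support point $s\in[s_0,s_1]$ satisfies
\begin{equation}\label{eq:onsupport}
\kappa(s)-\kappa(s_0)\ge(1+\tau)(s-s_0)-\eps.
\end{equation}

Now take any $s\in[s_0,s_1]$. Let $s'$ be the largest support point in $[s_0,s]$, or $s_0$ if there is none. If $s-s'>8\eps$, Step 3 provides cutoffs in $[s'+\eps,s'+4\eps]$ and in $[s-4\eps,s-\eps]$. The same bids lie above both, and their qualities are $o(1)$. Proposition \ref{prop:venue}(a) and (\ref{eq:Gamma}) give
\[
\kappa(s)-\kappa(s')\ge\tfrac32(s-s'-8\eps).
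\]
This also holds trivially if $s-s'\le8\eps$. Combining it with (\ref{eq:onsupport}) at $s'$, we obtain
\[
M(s)\le M(s_0)-\tau(s-s_0)+13\eps\quad\text{on }[s_0,s_1].
\]
Since $13\eps<\tau u$, we have $M(s_1)<(1-2\tau)u$. By continuity, this forces $s_1=s_0+u/\tau$. But then $M(s_1)\le-3\tau u+13\eps<0$, a contradiction. This proves (\ref{eq:sharp}).

{\bf (Step 5)} We prove the matching estimate. Let $Y(k)=Q(c(k))$. By (\ref{eq:cap}), $c(k)$ stays away from $\phi$, so
\begin{equation}\label{eq:Y}
Y(k)\le\frac{v}{\phi-c(k)}\le Cv.
\end{equation}
If $\mu(k)\ge2\tau$ for a small fixed $\tau>0$, monotonicity of the cutoffs gives $\mu\ge\tau$ on $[k,k+\tau]$. Then $Y(k+\tau)$ is bounded away from zero, which contradicts (\ref{eq:Y}) for large $m$. Hence $\mu\to0$ uniformly.

By Proposition \ref{prop:venue}(a), the mean of the bids above $c(k)$ is then $k+o(1)$. So there is a support point at $k+o(1)$. Apply this at $k-\tau$ to obtain a support point $s=k-\tau+o(1)$. Since $\kappa(s)\le k$, (\ref{eq:indiff}) gives $Y(k)\ge Q(s)\ge(v-C\rho)/(\phi-s)$. Letting $m\to\infty$ and then $\tau\to0$, and using (\ref{eq:Y}), we get
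\[
Y(k)/v\to1/(\phi-k).
\]
Fix $k_L<k_1<k_2<\bar k$. Writing $Y(k_2)-Y(k_1)$ as an integral gives
\[
\int_{k_1}^{k_2}\left(\frac{\mu}{\mu^*}\right)^d\frac{dk}{(\phi-k)^2}\to\int_{k_1}^{k_2}\frac{dk}{(\phi-k)^2}.
\]
Together with (\ref{eq:sharp}), this shows that $\mu/\mu^*\to1$ in measure on $[k_1,k_2]$, while $\mu^*/\mu$ stays bounded. Since $h=(d+o(1))/\mu$,
\begin{equation}\label{eq:middle}
v^{1/d}\int_{k_1}^{k_2}h(k)\,dk\to\int_{k_1}^{k_2}w(k)\,dk.
\end{equation}

{\bf (Step 6)} We prove (a). By (\ref{eq:crude}), $h(k)\le C(1/k+L)$ on $(k_0,k^\circ)$. By (\ref{eq:order}) and $\ln(1/k_0)\le C\sqrt L$, the intervals $[k_0,k_1]$ and $[k_2,k^\circ]$ contribute at most
\[
C(k_1-k_L)+C(\bar k-k_2)+o(1)
\]
to $v^{1/d}\int h$. Here $C$ does not depend on $k_1$ or $k_2$. Let $m\to\infty$ in (\ref{eq:budget}) and (\ref{eq:middle}), and then let $k_1\to k_L$ and $k_2\to\bar k$. We obtain $v^{1/d}L\to K$, which proves (a).

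{\bf (Step 7)} We prove (b) and (c). For fixed $k\in(k_L,\bar k)$, the argument of Step 6 on $[k,k^\circ]$ gives
\begin{equation}\label{eq:exponent}
\ln U(k)=(\alpha(k)+o(1))L.
\end{equation}
By Lemma \ref{lem:approx} and (\ref{eq:crude}), with probability $1-o(1)$ we have $\hat U(k)=(1+o(1))U(k)$ and $\hat c(k)-k\ge\gamma/L$. The venue's profit per hosted app is $D(\hat z)(\hat\sigma-\hat c)$. By Proposition \ref{prop:venue}(a), it then lies between $\gamma L^{-d-1}$ and $C$. This proves (b).

Fix a small $\tau>0$. Since $\alpha(k_L+\tau)<1$, (\ref{eq:Ulower}) and (\ref{eq:exponent}) show that $n(k_L+2\tau)/m$ is at most a negative power of $m$. Every remaining bid $s$ lies in $[k_L,k_L+2\tau]$ and is made by an ordinary app. It brings $(v+O(\rho))/(\phi-s)$ expected players, and the venue earns at most $2\tau$ from each. Letting $\tau\to0$ proves (c).
\end{proof}

\section{Proofs of Propositions \ref{prop:open}, \ref{prop:atom}, and \ref{prop:known}}

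\begin{proof}[Proof of Proposition \ref{prop:open}]
Let $\sigma$ be the mean of all bids. The quality is zero if $\sigma\le k$. Otherwise, it solves $\sigma/k=(1+\chi(z))/(1-z)$. The right side has derivative at least $1$, so $z$ is nondecreasing and $(1/k)$-Lipschitz in $\sigma$. Since $f(k)/k$ is bounded on $(0,\phi]$, each $Q_a$ is nondecreasing and $(C/m)$-Lipschitz.

If all bids are surely zero, nobody plays. Otherwise, let $s>0$ be the largest point in the support of some app $a$. Comparison with the bid $0$ gives
\[
(\phi_a-s)Q_a(s)\ge\phi_a\big(Q_a(s)-Cs/m\big),
\]
so $Q_a(s)\le C/m$. This bounds the expected number of players of app $a$, and all apps have the same number of players.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:atom}]
Let $\beta=D(0)/D(1)$ and fix $k_2\in(k_L,\bar k)$. Offer no fee and a bid $s$ with $(1-\beta)\phi+\beta k_2<s<\phi$. For $k\le k_2$, the venue's optimal profit is positive. Let $\sigma$ be the mean hosted bid. Comparing the optimum with $c=k$ gives $D(1)(\sigma-c)\ge D(0)(\sigma-k)$. Hence $c\le(1-\beta)\sigma+\beta k<s$, and the app is hosted. It earns at least $(\phi-s)D(0)F(k_2)$.
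\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
Under the tariff $(W,\phi)$, each term of (\ref{eq:venue}) is at most zero, with equality at the maximizer that defines $W$. Hosting all apps at that quality is therefore optimal, and each earns $W$. If one app deviates and is hosted, its own term must be nonnegative. Its revenue is then at most $ND(1-k/c)(\phi-c)\le W$.
\end{proof}

\section{Proof of Theorem \ref{thm:twopart}}
\begin{proof}
Part (a) is Lemma \ref{lem:secure} with $\Lambda=Cm$, averaged over $N$ and the others' tariffs. For (b), fix $m$, and let $N$ have a density proportional to $x^{-2}$ on $[1,T]$.

{\bf (Step 1)} We show that equilibria exist. Fees of at least $\phi D(1)T$ are never accepted, so we may restrict the fees to $[0,\phi D(1)T]$.

Fix the tariffs. The optimal value $V(k,N)$ of (\ref{eq:venue}) is convex in each variable, so both partial derivatives exist almost everywhere. At such a point, every optimum satisfies
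\[
\partial_NV=G,\qquad -\partial_kV=NG\,\lambda(z)(1-z)/k,
\]
where $G=D(z)\sum_{a\in S}(s_a-c)$, and the second identity applies if $G>0$.

If $G=0$, no fees are paid. Nobody plays either, since otherwise a slightly lower quality would give a positive profit. If $G>0$, the two identities determine $z$, because $\lambda(z)(1-z)$ strictly decreases. They then determine $S$, unless $ND(z)(s_a-c)=l_a$ for some $a$.

For fixed $k$, there are finitely many candidate qualities, one for each $S$. So this equality with $l_a>0$ holds for only finitely many $N$. With $l_a=0$, it means that $s_a=c$. Then the sets with and without $a$ would both be optimal and have different mean bids, which contradicts $k=\Gamma(c,\sigma)$.

The outcome is thus almost surely unique. As in Proposition \ref{prop:exist}, the payoffs are continuous and an equilibrium exists.

{\bf (Step 2)} We find the limit of the game as $T\to\infty$. We have $\E N\ge\ln T$ and $\Pr(N\ge x)\le1/x$. A fee $l$ is accepted only if $l\le\phi D(1)N$. So an app's expected income from its fee, divided by $\E N$, is at most $\phi D(1)/\ln T$.

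The rest of its revenue is an expectation under the size-weighted distribution of $N$. Under that distribution, $\xi=\ln N/\ln T$ is uniform on $[0,1]$. Put
\[
\beta_a=\min\{1,\ln(1+l_a)/\ln T\}.
\]
Suppose that $(s,\beta)$ converges as $T\to\infty$. Then $l_a/N\to0$ if the limit of $\beta_a$ is below $\xi$, and $l_a/N\to\infty$ if it is above $\xi$.

Let $r_a$ be the payoff of app $a$ in the per-player game. Let $s^\xi$ be the profile obtained from $s$ by setting $s_i=0$ whenever $\beta_i\ge\xi$. The venue's outcome at $s^\xi$ is unique for almost every $k$. By dominated convergence, the revenue of app $a$ tends to
\[
R_a(s,\beta)=\int_0^1r_a(s^\xi)\,d\xi,
\]
and the same argument applies to its number of players. The function $R_a$ is continuous on a compact set, and the convergence holds along every convergent sequence. Hence it is uniform.

{\bf (Step 3)} Take equilibria with $T\to\infty$, and pass to a subsequence along which the distribution of each $(s_a,\beta_a)$ converges weakly. By Step 2, no app gains in the limit by deviating to a pair $(s,0)$. By Lemma \ref{lem:secure}, some such pair earns a positive revenue. Replacing $\beta_a$ by zero never lowers $R_a$, so the limit strategies consist almost surely of best responses. In particular, $0<s_a<\phi$ almost surely.

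By (\ref{eq:cap}), every cost $k<\Gamma(s_a,\phi)$ hosts an app that bids $s_a$ without a fee. Since $k_L=0$, these costs have positive probability. Thus $r_a>0$ whatever the others bid, and $\beta_a>0$ is strictly worse than $\beta_a=0$. Hence all $\beta_a$ vanish almost surely, and the limit bids form an equilibrium of the per-player game.

Consequently, for sufficiently large $T=T(m)$, every equilibrium has a revenue and a number of players per app within $1/m$ of those in some equilibrium of the per-player game. Theorem \ref{thm:law} with $k_L=0$ completes the proof.
\end{proof}

\end{document}
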